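\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Prior Mass and $\varepsilon$-Admissibility\\ over Convex Parameter Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much mass a prior must put on a constrained parameter space for its Bayes estimator to be nearly admissible there.
In the Gaussian infinite sequence model, let $\Theta$ be compact and convex with polynomially bounded metric entropy, and let $\psi_n$ be the associated rate.
Suppose that the posterior contracts at that rate in mean square, uniformly on $\Theta$.
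We prove that prior mass $\exp\{-\mathrm{o}(n\psi_n^2)\}$ on $\Theta$ makes the Bayes estimator $\mathrm{o}(\psi_n^2)$-admissible, and that mass $\exp(-cn\psi_n^2)$ does not suffice for any $c>0$.
A weaker Kullback--Leibler condition is necessary and sufficient for this conclusion to hold for all equal-weight mixtures with other priors that retain the contraction rate.
The results rest on a nonasymptotic inequality for compact convex sets, which fails without convexity.
We also prove a Poisson counterpart for star-shaped sets of bounded total intensity, with no contraction assumption.
\end{abstract}

\noindent\textit{MSC:} 62C15, 62C10, 62G05.\\
\textit{Keywords:} Bayes estimator, Decision theory, Gaussian sequence model, Poisson model, Prior mass.

\section{Introduction}

Suppose that an observation $X$ has distribution $P_\theta$, that $\theta$ belongs to a set $\Theta$, and that an estimator $\delta$ is judged by a risk $R(\theta,\delta)$.
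The largest amount by which this risk can be lowered at all points of $\Theta$ at once is
\[
\cR(\Theta,\delta):=\sup_{\tilde\delta}\inf_{\theta\in\Theta}[R(\theta,\delta)-R(\theta,\tilde\delta)].
\]
The estimator is $\varepsilon$-admissible for every $\varepsilon>\cR(\Theta,\delta)$; see \citet{BG}.
\citet{YK} proposed the order of $\cR(\Theta,\delta)$ as a way to separate estimators that share the minimax rate.
The basic distinction is whether $\cR(\Theta,\delta)$ is negligible relative to that rate.

Our subject is the Bayes estimator $\hat\theta_\Pi$ of a proper prior $\Pi$ that need not be concentrated on $\Theta$.
\citet{Zhao} found that the rate-minimax Gaussian priors in her study give mass zero to the Sobolev space, and she constructed a rate-minimax prior that charges it.
\citet{YK} asked what is gained from such mass.
They analysed two priors on a Sobolev ellipsoid.
For certain values of the smoothness and the radius, a Gaussian prior has $\cR$ of the order of the minimax risk.
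A compound prior whose mass on $\Theta$ tends rapidly to one has $\cR$ smaller than every power of $1/n$.
The second argument treats $\Theta^{\mathrm c}$ as an event of small prior probability, so it needs nearly full mass.

In this paper, we show that on convex sets exponentially small mass is already enough to make $\cR$ negligible, and we identify the order of the exponent.

We begin with Poisson means under Kullback--Leibler loss.
Let $\Theta$ be star-shaped about the origin, with total intensity at most $d$.
If $\Pi$ charges the open orthant and $\Pi(\Theta)\geq \mathrm{e}^{-L}$, then
\[
\cR(\Theta,\hat\theta_\Pi)\leq\sqrt{2dL}+L .
\]
Thus mass $\mathrm{e}^{-\mathrm{o}(d)}$ gives $\mathrm{o}(d)$-admissibility. Mass $\mathrm{e}^{-cd}$ does not suffice for any $c>0$.

We then turn to the Gaussian infinite sequence model.
Let $\Theta$ be compact and convex, with metric entropy $\mathrm{O}(\psi^{-\beta})$ at radius $\psi$, and put $\psi_n=n^{-1/(2+\beta)}$.
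For priors whose posteriors contract uniformly in mean square at the rate $\psi_n$, we prove that
\[
\Pi_n(\Theta)\geq\exp\{-\mathrm{o}(n\psi_n^2)\}
\quad\Longrightarrow\quad
\cR(\Theta,\hat\theta_{\Pi_n})=\mathrm{o}(\psi_n^2),
\]
and that $\mathrm{o}(n\psi_n^2)$ cannot be replaced by $cn\psi_n^2$.
No product structure, conjugacy or log-concavity of the prior is assumed.
The result complements the theory of \citet{GGV}.
There, mass $\exp\{-\mathrm{O}(n\psi_n^2)\}$ near each point leads to the rate.
Here, mass $\exp\{-\mathrm{o}(n\psi_n^2)\}$ on the whole set excludes any uniform improvement of the leading constant.

What we actually need is that the marginal distribution of $X$ be within Kullback--Leibler divergence $\mathrm{o}(n\psi_n^2)$ of the mixtures over $\Theta$.
This weaker condition is also necessary, if the conclusion is to survive equal-weight mixing with other priors that retains the contraction rate.

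The difficulty is that prior mass directly controls a Kullback--Leibler divergence, whereas the excess risk is the derivative of that divergence in the sample size.
The derivative can be large at the one sample size of interest, and on non-convex sets this defeats the conclusion.
We use convexity to contract a comparison prior toward a point of $\Theta$, and we show that some contracted prior makes $\hat\theta_\Pi$ nearly Bayes.
To reach the scale $\psi_n$, we do this locally, with a log-concave partition of unity on the sample space.

Section \ref{sec:prelim} collects the tools and discusses earlier work.
Sections \ref{sec:Poisson} and \ref{sec:Gauss} treat the two models, and Section \ref{sec:disc} states what remains open.
The appendices contain a standard contraction bound, a result for the $d$-dimensional Gaussian model, and two examples showing the role of the assumptions.

\section{Preliminaries}\label{sec:prelim}

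\subsection{Bounds for $\varepsilon$-admissibility}

All priors are probability measures. For a prior $\pi$, write $P_\pi=\int P_\theta\,\dd\pi(\theta)$.
The first bound is classical; it is Lemma 2.2 of \citet{YK}.

\begin{lem}\label{lem:regret}
If $\pi$ is a prior on $\Theta$ and $\delta$ has finite integrated risk, then
\[
\cR(\Theta,\delta)\leq\int[R(\theta,\delta)-R(\theta,\hat\theta_\pi)]\,\dd\pi(\theta).
\]
\end{lem}
\begin{proof}
Bound the infimum over $\theta$ by the $\pi$-average, and then optimize over $\tilde\delta$.
\end{proof}

We measure the compatibility of $\Pi$ with $\Theta$ by
\[
K(\Theta,\Pi):=\inf\{\KL(P_\pi\|P_\Pi):\pi(\Theta)=1\}.
\]

\begin{lem}\label{lem:mass}
We have $K(\Theta,\Pi)\leq\log\{1/\Pi(\Theta)\}$.
\end{lem}
\begin{proof}
If $\Pi(\Theta)>0$, take $\pi=\Pi(\cdot\mid\Theta)$. Then $P_\Pi\geq\Pi(\Theta)P_\pi$.
\end{proof}

The next lemma selects the amount of contraction.

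\begin{lem}\label{lem:select}
Let $G\geq0$ be locally absolutely continuous on $(0,1]$. For every $\eta>0$, the set of $s$ such that $G(s)\leq G(1)+\eta$ and $sG'(s)\leq\eta$ has positive Lebesgue measure.
\end{lem}
\begin{proof}
Suppose not, and let $s_0=\inf\{s:G\leq G(1)+\eta\text{ on }[s,1]\}$.
Then $G'(s)>\eta/s$ almost everywhere on $(s_0,1]$, so $G(s)\leq G(1)+\eta\log s$ there.
Continuity forces $s_0=0$, which contradicts $G\geq0$.
\end{proof}

\subsection{Relationship to earlier results}

Prior mass bounds the risk of a Bayes procedure accumulated over sample sizes \citep{Barron,YB}.
In the Gaussian model, $\KL(P_\pi\|P_\Pi)$ is one half of the integral, over the sample size, of the excess $\pi$-risk of $\hat\theta_\Pi$ \citep{BGX,Verdu}.
\citet{AW} give the Poisson analogue.
These identities yield a small excess risk at most sample siz, not at a prescribed one.

Admissibility proofs in the tradition of \citet{Brown} apply Lemma \ref{lem:regret} to a reweighted version of the given prior.
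Our comparison priors also move the support points.
\citet{Chatterjee} and \citet{CGZ} use convexity to prove that least squares estimators are admissible up to a universal constant factor.
Our results concern Bayes estimators and an additive error of smaller order than the rate.
Localizing a measure by conditioning on a noisy observation is an idea taken from stochastic localization \citep{Eldan}.

\subsection{Notation and standard inequalities}

We write $f_n\lesssim g_n$ if $f_n/g_n$ is bounded. Matrix inequalities are in the positive semidefinite order. We use the following facts.
\begin{enumerate}
\item[F1.] $\E_QF\leq\KL(Q\|P)+\log\E_P\mathrm{e}^F$.
\item[F2.] If $\nu\propto\mathrm{e}^{-V}\mathcal N(\theta,I)$ on $\mathbb R^k$ with $V$ smooth and Lipschitz, then
\[
W_2^2(\nu,\mathcal N(\theta,I))\leq2\KL(\nu\|\mathcal N(\theta,I))\leq\int\|\nabla V\|^2\dd\nu,
\]
where $W_2$ is the quadratic Wasserstein distance \citep{Talagrand,Gross}.
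\item[F3.] If in addition $V$ is convex, then $\mathrm{Var}_\nu F\leq\int\|\nabla F\|^2\dd\nu$ \citep{BL}. For $V=0$ this is the Gaussian Poincar\'e inequality, which also holds in infinite dimension.
\item[F4.] A convolution of log-concave functions is log-concave \citep{Prekopa}.
\item[F5.] If $Q^*$ minimizes $\KL(\cdot\|P)$ over a convex set $\mathcal Q$ and the minimum is finite, then $\KL(Q\|P)\geq\KL(Q\|Q^*)+\KL(Q^*\|P)$ for all $Q\in\mathcal Q$ \citep{Csiszar}.
\end{enumerate}

\section{Poisson sequence model with $\mathcal L^1$-constraint parameter space}\label{sec:Poisson}

Let $P_\theta=\otimes_{i=1}^k\mathrm{Po}(\theta_i)$, and let the loss be
\[
\KL(P_\theta\|P_a)=\sum_{i=1}^k\{\theta_i\log(\theta_i/a_i)-\theta_i+a_i\}.
\]
Bayes estimators are posterior means. We write $|\theta|=\sum_i\theta_i$ and $|x|=\sum_ix_i$.

\subsection{Main result for the Poisson sequence model}

\begin{thm}\label{thm:Poisson}
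Let $\Theta\subset\{\theta\in[0,\infty)^k:|\theta|\leq d\}$ be a nonempty Borel set with $s\Theta\subset\Theta$ for $0<s\leq1$.
Let $\Pi$ be a prior on $[0,\infty)^k$ that charges $(0,\infty)^k$, and put $K=K(\Theta,\Pi)$. Then
\[
\cR(\Theta,\hat\theta_\Pi)\leq\sqrt{2dK}+K .
\]
In particular, $\Pi(\Theta)\geq\mathrm{e}^{-\mathrm{o}(d)}$ implies $\cR(\Theta,\hat\theta_\Pi)=\mathrm{o}(d)$ as $d\to\infty$.
\end{thm}

\begin{rem}
The exponent $\mathrm{o}(d)$ cannot be replaced by $cd$.
Take $k=d$, $\Theta=\{|\theta|\leq d\}$, and independent exponential priors with mean $1+\eta$.
By Cram\'er's theorem, $-d^{-1}\log\Pi(\Theta)$ tends to $\log(1+\eta)-\eta/(1+\eta)$, which is below $c$ for small $\eta>0$.
The Bayes estimator is $b(X_i+1)$ with $b=(1+\eta)/(2+\eta)>1/2$.
Its risk exceeds that of $(X_i+1)/2$ by
\[
(b-\tfrac12)(|\theta|+d)-|\theta|\log(2b)\geq d\min\{b-\tfrac12,\;2b-1-\log(2b)\}
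\]
throughout $\Theta$, and the minimum is positive.
\end{rem}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:Poisson}]
Fix a prior $\pi$ on $\Theta$, and let $\pi_s$ be its image under $\theta\mapsto s\theta$, $0<s\leq1$.
Let $p_s$ and $p$ be the mass functions of $P_{\pi_s}$ and $P_\Pi$, and let $m^s$ and $m$ be the corresponding posterior means.
Thus $m_i(x)=(x_i+1)p(x+e_i)/p(x)$, and likewise for $m^s$.
Put $f=p_s/p$ and $G(s)=\sum_xp_s(x)\log f(x)$.

Since $\Pi$ charges a compact subset of the open orthant, $|\log p(x)|\lesssim1+|x|^2$.
The support of $p_s$ does not depend on $s$, and $p_s(x)\leq d^{|x|}/|x|!$.
Hence $G$ is finite and can be differentiated term by term.

Let $\theta\sim\pi_s$ and $X\sim P_\theta$.
The identity $\E[X_iF(X)]=\E[\theta_iF(X+e_i)]$ gives
\[
sG'(s)=\E[(|X|-|\theta|)\log f(X)]
=\E\sum_i\theta_i\log\frac{m^s_i(X)}{m_i(X)} .
\]
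By Lemma \ref{lem:regret},
\begin{equation}\label{eq:Preg}
\cR(\Theta,\hat\theta_\Pi)\leq sG'(s)+b-a,\qquad a:=\E|X|\leq d,\quad b:=\E|m(X)| .
\end{equation}

We next bound $b$, which also shows that it is finite.
Draw $\theta'$ from $\Pi(\cdot\mid X)$, so that $b=\E|\theta'|$.
The law of $(\theta',X)$ has divergence $G(s)$ from $\Pi(\dd\theta')P_{\theta'}(\dd x)$.
Under the latter measure, $\exp\{(1-z)|\theta'|\}z^{|x|}$ has mean one for $0<z<1$.
Therefore F1 yields
\[
(1-z)b+a\log z\leq G(s).
\]
If $b>a>0$, take $z=a/b$. With $y=b/a-1$, this gives $y-\log(1+y)\leq G(s)/a$.
For $g\geq0$, the inequality $y-\log(1+y)\leq g$ implies $y\leq g+\sqrt{2g}$, because $\mathrm{e}^{\sqrt{2g}}\geq1+\sqrt{2g}+g$.
Hence
\[
b-a\leq G(s)+\sqrt{2dG(s)} .
\]
This is trivial if $b\leq a$, and it follows by letting $z\downarrow0$ if $a=0$.

Substitute this bound into \eqref{eq:Preg}, choose $s$ by Lemma \ref{lem:select}, and let $\eta\downarrow0$.
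We obtain $\cR(\Theta,\hat\theta_\Pi)\leq G(1)+\sqrt{2dG(1)}$.
The infimum over $\pi$ gives the theorem.
\end{proof}

\section{Gaussian infinite sequence model with convex parameter space}\label{sec:Gauss}

Let $P_\theta=\otimes_{i=1}^\infty\mathcal N(\theta_i,1/n)$, where $n>0$ is real, and let the loss be $\|\theta-a\|^2$.
Throughout this section, $\Theta$ is a nonempty compact convex subset of $l^2$, and $\Pi$ is a prior on $l^2$.
We attach the subscript $n$ to $\cR$ and $K$.
Let $r_n$ be the minimax risk over $\Theta$, and define
\[
v_n(\Theta,\Pi):=\sup_{\theta\in\Theta}\E_\theta\int\|\theta'-\theta\|^2\,\Pi(\dd\theta'\mid X).
\]
This is the worst-case mean square radius of the posterior around the truth.
It bounds the maximum risk of $\hat\theta_\Pi$, and hence also $r_n$ and $\cR_n(\Theta,\hat\theta_\Pi)$.

In this model, Lemma \ref{lem:mass} extends to neighbourhoods. For every $h\geq0$,
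\begin{equation}\label{eq:nbhd}
K_n(\Theta,\Pi)\leq nh^2/2-\log\Pi\{\theta:\mathrm{dist}(\theta,\Theta)\leq h\}.
\end{equation}
To see this, condition $\Pi$ on the neighbourhood, project it onto $\Theta$, and use the joint convexity of $\KL$.
The bounds in terms of $K_n$ therefore apply to priors with $\Pi(\Theta)=0$ as well.

\subsection{Existing result for the Gaussian sequence model}

The following mean square version of the theorem of \citet{GGV} bounds $v_n$. Appendix \ref{app:contraction} contains a proof.

\begin{lem}\label{lem:GGV}
Let $A\geq1$ and $n\psi^2\geq1$.
Suppose that $\Pi$ is carried by at most $\mathrm{e}^{An\psi^2}$ balls of radius $\psi$, and that $\Pi\{\theta':\|\theta'-\theta\|\leq\psi\}\geq\mathrm{e}^{-An\psi^2}$ for all $\theta\in\Theta$.
Then $v_n(\Theta,\Pi)\leq C_A\psi^2$, where $C_A$ depends only on $A$.
\end{lem}

\subsection{Main results for the Gaussian sequence model}

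Our first result is nonasymptotic and free of the dimension.

\begin{thm}\label{thm:ineq}
Suppose that $v=v_n(\Theta,\Pi)$ is finite, and put $K=K_n(\Theta,\Pi)$. For every $0<t\leq1/2$,
\begin{equation}\label{eq:local}
\cR_n(\Theta,\hat\theta_\Pi)\leq26\,\bigl(\sqrt{r_{tn}}+\sqrt v\,\bigr)\sqrt{K/n+t^2r_{tn}} .
\end{equation}
If $\Theta$ lies within distance $\rho$ of one of its points, then also
\begin{equation}\label{eq:global}
\cR_n(\Theta,\hat\theta_\Pi)\leq(\rho+\sqrt v\,)\sqrt{2K/n}.
\end{equation}
\end{thm}

Appendix \ref{app:examples} shows that the constant $\sqrt2$ in \eqref{eq:global} is optimal.
It also shows that $v$ cannot be replaced by the maximum risk of $\hat\theta_\Pi$, and that convexity cannot be dropped.

For the main theorem, fix $\Theta$ and assume that, for some $A\geq1$ and $\beta>0$,
\begin{equation}\label{eq:entropy}
\Theta\text{ contains a $\psi$-net of at most $\exp(A\psi^{-\beta})$ points for every }0<\psi\leq1.
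\end{equation}
Put $\psi_n=n^{-1/(2+\beta)}$.
We call a sequence of priors $(\Pi_n)$ \emph{contracting} if $v_n(\Theta,\Pi_n)\lesssim\psi_n^2$ as $n\to\infty$.
When the entropy has the exact order $\psi^{-\beta}$, the minimax rate is $\psi_n^2$ \citep{YB}.
A Sobolev ellipsoid of smoothness $\alpha$ has $\beta=1/\alpha$ and $\psi_n^2=n^{-2\alpha/(2\alpha+1)}$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:entropy}. Let $(\Pi_n)$ be contracting, and put $K_n=K_n(\Theta,\Pi_n)$.
\begin{enumerate}
\item[(i)] We have
\[
\cR_n(\Theta,\hat\theta_{\Pi_n})\lesssim\psi_n^2\left(\frac{1+K_n}{n\psi_n^2}\right)^{\beta/(2+2\beta)} .
\]
In particular, $\Pi_n(\Theta)\geq\exp\{-\mathrm{o}(n\psi_n^2)\}$ implies $\cR_n(\Theta,\hat\theta_{\Pi_n})=\mathrm{o}(\psi_n^2)$.
\item[(ii)] The condition $K_n=\mathrm{o}(n\psi_n^2)$ holds if and only if $\cR_n(\Theta,\hat\theta_{\Pi'_n})=\mathrm{o}(\psi_n^2)$ for every contracting sequence $(\Pi_n')$ with $\Pi'_n\geq\Pi_n/2$.
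\item[(iii)] For every $c>0$, there is a contracting sequence $(\Pi_n')$ such that $\Pi_n'(\Theta)\geq\exp(-cn\psi_n^2)$ and
\[
\liminf_{n\to\infty}\cR_n(\Theta,\hat\theta_{\Pi_n'})/\psi_n^2\geq c .
\]
\end{enumerate}
\end{thm}

\begin{rem}
Part (i) quantifies the benefit of positive mass.
Let $\Pi$ be any fixed contracting prior that charges a Sobolev ellipsoid $\Theta$ of smoothness $\alpha$. Then
\[
\cR_n(\Theta,\hat\theta_\Pi)\lesssim n^{-(2\alpha+1)/(2\alpha+2)},
\]
which is polynomially smaller than the minimax risk.
The same order bound holds on each closed convex subset that $\Pi$ charges.
Since $\cR$ increases when the parameter space shrinks, this is a stronger assertion than the one for $\Theta$ alone.
\end{rem}

Inequality \eqref{eq:local} is useful when $tr_{tn}$ is small relative to $v$.
That fails when the minimax risk behaves like a dimension divided by $n$.
The last theorem removes every entropy assumption, at the price of slightly enlarging the parameter space.

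\begin{thm}\label{thm:enlarge}
Let $0<t\leq1/2$ and $\Theta_t=\Theta+t(\Theta-\Theta)$.
Suppose that $\Pi(\Theta)\geq\mathrm{e}^{-L}$ and that $v=v_n(\Theta_t,\Pi)$ is finite. Then
\[
\cR_n(\Theta_t,\hat\theta_\Pi)\leq12\sqrt{vL/(tn)}+80\sqrt t\,v .
\]
\end{thm}

For example, let $\Theta_n=-\Theta_n$ be arbitrary compact convex sets, and fix $\eta>0$.
Suppose that $v_n((1+\eta)\Theta_n,\Pi_n)\leq\bar v_n$ and $\Pi_n(\Theta_n)\geq\exp\{-\mathrm{o}(n\bar v_n)\}$.
Letting $t\downarrow0$ slowly gives $\cR_n((1+\eta)\Theta_n,\hat\theta_{\Pi_n})=\mathrm{o}(\bar v_n)$.

\subsection{Proofs of theorems}

We multiply observations and parameters by $\sqrt n$, take $n=1$, and drop that subscript.
Risks are multiplied by $n$, while divergences and masses are unchanged.
Let $Z\sim P_0$.
For $h\in l^2$, $\ip hx$ denotes the almost surely convergent series $\sum_ih_ix_i$.
The density of $P_\Pi$ with respect to $P_0$ is
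\[
p_\Pi(x)=\int\exp\{\ip\theta x-\|\theta\|^2/2\}\,\dd\Pi(\theta).
\]
Fix $h\in l^2$. For almost every $x$, the convex function $s\mapsto\log p_\Pi(x+sh)$ is finite almost everywhere, by Fubini's theorem.
It is therefore finite and smooth on the whole line.
When $v$ is finite, its derivative is $\ip h{\hat\theta_\Pi(x+sh)}$ for almost every $s$.
In this sense, $\nabla\log p_\Pi=\hat\theta_\Pi$.
Moreover, $\log p_\Pi$ has moments of all orders under $P_\theta$, uniformly for bounded $\theta$.
For the upper tail, use $\E_0p_\Pi=1$; for the lower tail, use Jensen's inequality on a ball of positive prior mass.

We call $V$ a \emph{$\kappa$-potential} if it is a smooth function of finitely many functionals $\ip{h_k}x$, its gradient is bounded, and $0\leq\nabla^2V\leq\kappa I$.
We always have $\kappa\leq1$.
The first lemma is the contraction argument.

\begin{lem}\label{lem:key}
Suppose that $v=v(\Theta,\Pi)<\infty$. Let $\pi$ be a prior on $\Theta$, let $a\in\Theta$, and let $V$ be a $\kappa$-potential.
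Let $\widetilde P$ be the probability measure proportional to $\mathrm{e}^{-V}P_\Pi$, and put
\[
\rho^2=\int\|\theta-a\|^2\dd\pi,\qquad
G=\KL(P_\pi\|\widetilde P),\qquad
b=\|\nabla V\|_{L^2(P_\pi)}+\kappa\rho .
\]
Then $\cR(\Theta,\hat\theta_\Pi)\leq b^2+4(\rho+\sqrt v)\sqrt G$.
If $V=0$, then $\cR(\Theta,\hat\theta_\Pi)\leq(\rho+\sqrt v)\sqrt{2G}$.
\end{lem}

\begin{proof}
Translate so that $a=0$.
For $0<s\leq1$, let $\theta\sim\pi$ and $X=s\theta+Z$.
The law $\pi_s$ of $s\theta$ is a prior on $\Theta$.
Write
\[
m_s=\hat\theta_{\pi_s}(X),\quad m=\hat\theta_\Pi(X),\quad\Delta=m_s-m,\quad G(s)=\KL(P_{\pi_s}\|\widetilde P).
\]
Lemma \ref{lem:regret} gives $\cR(\Theta,\hat\theta_\Pi)\leq\E\|\Delta\|^2<\infty$.
Since $\nabla V$ is $\kappa$-Lipschitz, $\E\|\nabla V(X)\|^2\leq b^2$.

First, we differentiate $G(s)$. Up to a constant,
\[
G(s)=\E\log p_{\pi_s}(s\theta+Z)-\E\log p_\Pi(s\theta+Z)+\E V(s\theta+Z).
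\]
The first term has derivative $\E\ip\theta{m_s}$, because $\pi$ has bounded support and $\int\partial_sp_{\pi_s}\dd P_0=0$.
The second term is absolutely continuous by Fubini's theorem, since $\E|\ip\theta m|\leq\rho(\rho+\sqrt v)$.
As $\E[s\theta\mid X]=m_s$, we obtain $sG'(s)=\E\ip{m_s}{\Delta+\nabla V}$ for almost every $s$. Hence
\begin{equation}\label{eq:decomp}
\E\|\Delta\|^2=sG'(s)-\E\ip\Delta{\nabla V}-\E\ip m{\Delta+\nabla V}.
\end{equation}

Next, we bound the last term. Draw $\theta'$ from $\Pi(\cdot\mid X)$.
Then $(\E\|\theta'\|^2)^{1/2}\leq\rho+\sqrt v$, and $(\theta',X)$ has the law
\[
Q=f(x)P_{\theta'}(\dd x)\Pi(\dd\theta'),\qquad f=p_{\pi_s}/p_\Pi .
\]
Let $\widetilde Q\propto\mathrm{e}^{-V(x)}P_{\theta'}(\dd x)\Pi(\dd\theta')$.
The two measures have the same conditional law given $x$, so $\KL(Q\|\widetilde Q)=G(s)$.

For $h\in l^2$, a Gaussian shift and the bound on $\nabla^2V$ give
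\begin{align*}
\int\mathrm{e}^{-V}\dd P_{\theta'}
&=\int\mathrm{e}^{-V(x+h)-\ip h{x-\theta'}-\|h\|^2/2}\,P_{\theta'}(\dd x)\\
&\geq\int\mathrm{e}^{-\ip h{x-\theta'+\nabla V(x)}-(1+\kappa)\|h\|^2/2}\,\mathrm{e}^{-V(x)}P_{\theta'}(\dd x).
\end{align*}
Put $S=\ip{\theta'}{X-\theta'+\nabla V(X)}$, take $h=\lambda\theta'$, and integrate over $\theta'$. Then
\[
\E_{\widetilde Q}\exp\{-\lambda S-(1+\kappa)\lambda^2\|\theta'\|^2/2\}\leq1\qquad\text{for all }\lambda\in\mathbb R .
\]
By F1, $S$ is $Q$-integrable, and optimizing over $\lambda$ gives
\begin{equation}\label{eq:calib}
|\E_QS|\leq(\rho+\sqrt v)\sqrt{2(1+\kappa)G(s)} .
\end{equation}

For fixed $\theta'$, the derivative of $f$ in the direction $\theta'$ is $f\ip{\theta'}\Delta$.
It is $P_{\theta'}$-integrable for $\Pi$-almost every $\theta'$, since $\E_Q|\ip{\theta'}\Delta|<\infty$.
Stein's identity in that direction therefore gives $\E_Q\ip{\theta'}{X-\theta'}=\E_Q\ip{\theta'}\Delta$.
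As $\E_Q[\theta'\mid X]=m$, it follows that $\E_QS=\E\ip m{\Delta+\nabla V}$.

Combining this with \eqref{eq:decomp} and \eqref{eq:calib}, we have, for almost every $s$,
\[
\E\|\Delta\|^2\leq sG'(s)+b(\E\|\Delta\|^2)^{1/2}+(\rho+\sqrt v)\sqrt{2(1+\kappa)G(s)} .
\]
Choose $s$ by Lemma \ref{lem:select} and let $\eta\downarrow0$.
For $V=0$, take $\kappa=b=0$.
Otherwise, use $\kappa\leq1$ and $by\leq(b^2+y^2)/2$.
\end{proof}

The second lemma compares a Gaussian measure with its tilt by a potential.

\begin{lem}\label{lem:tilt}
Let $V$ be a $1$-potential, let $\nu\propto\mathrm{e}^{-V}P_\theta$, and put $g^2=\int\|\nabla V\|^2\dd\nu$. Then
\[
\E_\theta\|\nabla V\|^2\leq4g^2
\qquad\text{and}\qquad
\KL(P_\theta\|\nu)\leq\tfrac32g^2 .
\]
\end{lem}
\begin{proof}
The assertion is finite-dimensional.
By F2, there are $X\sim P_\theta$ and $\tilde X\sim\nu$ with $\E\|X-\tilde X\|^2\leq g^2$.
The first bound follows because $\nabla V$ is $1$-Lipschitz. For the second,
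\begin{align*}
\KL(P_\theta\|\nu)+\KL(\nu\|P_\theta)&=\E[V(X)-V(\tilde X)]\\
&\leq\E\ip{\nabla V(\tilde X)}{X-\tilde X}+\tfrac12\E\|X-\tilde X\|^2\leq\tfrac32g^2 .\qedhere
\end{align*}
\end{proof}

The third lemma constructs the partition of unity.

\begin{lem}\label{lem:partition}
Let $\pi$ be a prior on $\Theta$, let $0<t\leq1/2$, and let $B>\sqrt{2r_t}$.
There are finitely many points $a_j\in\Theta$ and functions $w_j=\mathrm{e}^{-V_j}$ such that $\sum_jw_j=1$, each $V_j$ is a $2t$-potential, and $\nabla V_j$ takes values in $t(\Theta-a_j)$.
Moreover, if $\theta\sim\pi$, $\tilde X\sim P_\theta$ and $\Pr(J=j\mid\theta,\tilde X)=w_j(\tilde X)$, then
\begin{equation}\label{eq:partition}
\E\|\theta-a_J\|^2\leq B^2
\qquad\text{and}\qquad
\E\|\nabla V_J(\tilde X)\|^2\leq t^2B^2 .
\end{equation}
\end{lem}

\begin{proof}
Round $\theta\sim\pi$ to a finite net in $\Theta$, and let the resulting prior have masses $\varpi_j>0$ at the points $a_j$. Define
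\[
u_j(y)=\frac{\varpi_j\exp\{t\ip{a_j}y-t\|a_j\|^2/2\}}{\sum_k\varpi_k\exp\{t\ip{a_k}y-t\|a_k\|^2/2\}},
\qquad \bar a(y)=\sum_ju_j(y)a_j .
\]
These are the posterior probabilities and the posterior mean at sample size $t$.
With $\sigma^2=1/t-1$, put $w_j(x)=\E u_j(x+\sigma Z)$.

Each $u_j$ is log-concave, so $V_j=-\log w_j$ is convex by F4.
Because $w_j$ is a Gaussian convolution, $\nabla^2\log w_j+\sigma^{-2}I$ is a multiple of a covariance matrix.
Thus $\nabla^2V_j\leq\sigma^{-2}I\leq2tI$.

We may generate $J$ from the probabilities $u_j(Y)$, where $Y=\tilde X+\sigma Z$ is an observation of $\theta$ at sample size $t$.
If $\theta$ had the rounded prior, $a_J$ would be a posterior draw.
Then $\E\|\theta-a_J\|^2$ would be twice the Bayes risk, and so at most $2r_t$.
Rounding changes $\theta$ in norm, and the law of $Y$ in total variation, by at most the mesh.
Since $\Theta$ is bounded, a fine enough net gives the first bound in \eqref{eq:partition}.

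Finally, $\nabla\log u_j=t(a_j-\bar a)$ yields
\[
\nabla V_j(x)=t\,\E[\bar a(Y)-a_j\mid\tilde X=x,\,J=j]\in t(\Theta-a_j).
\]
As $\bar a(Y)=\E[a_J\mid\theta,Y]$, we conclude that
\[
\E\|\nabla V_J(\tilde X)\|^2\leq t^2\E\|\bar a(Y)-a_J\|^2\leq t^2\E\|\theta-a_J\|^2 .\qedhere
\]
\end{proof}

In the setting of Lemma \ref{lem:partition}, we use the notation
\begin{gather*}
\bar w_j(\theta)=\E_\theta w_j,\qquad
\omega_j=\Pr(J=j),\qquad
z_j=\int w_j\,\dd P_\Pi,\\
\nu_{\theta j}=w_jP_\theta/\bar w_j(\theta),\qquad
\widetilde P_j=w_jP_\Pi/z_j .
\end{gather*}
The vectors $\bar w(\theta)$, $\omega$ and $z$ are probability vectors, and $\nu_{\theta j}$ is the law of $\tilde X$ given $\theta$ and $J=j$.

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Inequality \eqref{eq:global} is Lemma \ref{lem:key} with $V=0$, optimized over $\pi$.

For \eqref{eq:local}, fix a prior $\pi$ on $\Theta$ and apply Lemma \ref{lem:partition}.
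Let $\pi_j$ be the law of $\theta$ given $J=j$.
Apply Lemma \ref{lem:key} to $(\pi_j,a_j,V_j)$ with $\kappa=2t$, and denote its three quantities by $\rho_j$, $G_j$ and $b_j$.
Averaging over $j$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:average}
\cR(\Theta,\hat\theta_\Pi)\leq\E b_J^2+4\bigl\{(\E\rho_J^2)^{1/2}+\sqrt v\,\bigr\}(\E G_J)^{1/2}.
\end{equation}
By \eqref{eq:partition} and Lemma \ref{lem:tilt}, $\E\rho_J^2\leq B^2$ and $(\E b_J^2)^{1/2}\leq2tB+2tB=4tB$.

To bound $\E G_J$, let $X\sim P_\theta$ be conditionally independent of $J$ given $\theta$.
Then $X$ has marginal law $P_\pi$, and
\[
\omega_jp_{\pi_j}(X)/p_\pi(X)=\Pr(J=j\mid X)=\E[\bar w_j(\theta)\mid X].
\]
The convexity of $\KL$ and Lemma \ref{lem:tilt} now give
\begin{align*}
\E G_J&=\E\log\frac{p_{\pi_J}(X)\,z_J}{p_\Pi(X)\,w_J(X)}\\
&=\KL(P_\pi\|P_\Pi)+\E\,\KL\bigl(\E[\bar w(\theta)\mid X]\,\big\|\,w(X)\bigr)-\KL(\omega\|z)\\
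&\leq\KL(P_\pi\|P_\Pi)+\E\log\{\bar w_J(\theta)/w_J(X)\}\\
&=\KL(P_\pi\|P_\Pi)+\E\,\KL(P_\theta\|\nu_{\theta J})
\leq\KL(P_\pi\|P_\Pi)+\tfrac32t^2B^2 .
\end{align*}
Substitute these bounds into \eqref{eq:average}, let $B^2\downarrow2r_t$, and optimize over $\pi$. This gives
\[
\cR(\Theta,\hat\theta_\Pi)\leq32t^2r_t+4(\sqrt{2r_t}+\sqrt v)\sqrt{K+3t^2r_t}.
\]
Since $32t^2r_t\leq16\sqrt{r_t}\sqrt{K+t^2r_t}$ and $16+4\sqrt6<26$, inequality \eqref{eq:local} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove (i) in the original scale. Put $\gamma=2/(2+\beta)<1$.
Lemma \ref{lem:GGV}, applied to the uniform prior on a $\psi_m$-net, gives $r_m\lesssim m^{-\gamma}$ for $m\geq1$.
Define $t$ by
\[
t^{2-\gamma}=(1+K_n)/(n\psi_n^2).
\]
Because $(1-\gamma)/(2-\gamma)=\beta/(2+2\beta)$, the claim is $\cR_n\lesssim t^{1-\gamma}\psi_n^2$.
If $t>1/2$, this follows from $\cR_n\leq v_n$.
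Otherwise, $tn=\{n(1+K_n)\}^{1/(2-\gamma)}\geq1$, so $r_{tn}\lesssim t^{-\gamma}\psi_n^2$.
Also $K_n/n\leq t^{2-\gamma}\psi_n^2$, and the claim follows from \eqref{eq:local}.

If $\Pi_n'\geq\Pi_n/2$, then $K_n(\Theta,\Pi_n')\leq K_n+\log2$. So (i) implies the ``only if'' part of (ii).

\medskip
The remaining assertions follow from a single construction.
We return to unit noise and put $D=n\psi_n^2\to\infty$.
Let $U$ be uniform on a $\sqrt D$-net in $\Theta$ with at most $\mathrm{e}^{AD}$ points.
Let $\xi\geq U/2$ be a prior on $\Theta$. By Lemma \ref{lem:GGV}, $v(\Theta,\xi)\lesssim D$.

Fix $c>0$. By compactness, a multiple $h$ of a sufficiently remote coordinate vector satisfies
\[
\|h\|^2=cD,\qquad\sup_{\theta\in\Theta}|\ip h\theta|\leq1/2 .
\]
Let $\Xi$ be the translate of $\xi$ by $h$. Then
\[
p_\Xi(x)=\mathrm{e}^{\ip hx-cD/2}\int\mathrm{e}^{-\ip h{\theta'}}\mathrm{e}^{\ip{\theta'}x-\|\theta'\|^2/2}\,\dd\xi(\theta').
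\]
In particular, the $\Xi$-posterior, translated back by $h$, has density at most $\mathrm{e}$ with respect to the $\xi$-posterior.
Hence, for all $\theta\in\Theta$,
\begin{equation}\label{eq:shift}
\E_\theta\log(p_\Xi/p_\xi)\geq-cD/2-1,\qquad
v(\Theta,\Xi)\leq2cD+2\mathrm{e}\,v(\Theta,\xi)\lesssim D .
\end{equation}

\medskip\noindent\textit{Claim.}
Let $\Pi'=q\Pi^\circ+(1-q)\Xi$, where $0<q<1$ and $v(\Theta,\Pi^\circ)\lesssim D$.
Put $\ell=\log\{(1-q)p_\Xi/(qp_{\Pi^\circ})\}$, and suppose that $\E_\theta\ell\geq cD/2-2$ for all $\theta\in\Theta$.
Then $v(\Theta,\Pi')\lesssim D$ and $\cR(\Theta,\hat\theta_{\Pi'})\geq(c-\mathrm{o}(1))D$.

\medskip
The first assertion holds because the $\Pi'$-posterior is a mixture of the two component posteriors.
For the second, F3 gives $\mathrm{Var}_\theta\,\ell\leq\E_\theta\|\hat\theta_\Xi-\hat\theta_{\Pi^\circ}\|^2\lesssim D$.
So, with $P_\theta$-probability $1-\mathrm{O}(1/D)$ uniformly on $\Theta$, both $\ell\geq cD/4$ and $\|\hat\theta_{\Pi^\circ}-\theta\|\leq D$ hold. Now
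\[
\hat\theta_{\Pi'}=\frac{\hat\theta_{\Pi^\circ}+\mathrm{e}^\ell\hat\theta_\Xi}{1+\mathrm{e}^\ell},
\qquad\ip h{\hat\theta_\Xi}\geq cD-\tfrac12 .
\]
On that event, and for large $D$, we thus have $\ip h{\hat\theta_{\Pi'}}\geq cD-1$, and so
\[
\mathrm{dist}(\hat\theta_{\Pi'},\Theta)\geq(cD-3/2)/\sqrt{cD}.
\]
Projecting onto $\Theta$ lowers the loss at every $\theta\in\Theta$ by at least the squared distance. This proves the claim.

For (iii), take $\xi=\Pi^\circ=U$ and $q=\mathrm{e}^{-cD}$.
By \eqref{eq:shift}, the hypothesis of the claim holds for large $D$.

For the ``if'' part of (ii), suppose that $K_n\geq cD$ along a subsequence.
The map $\pi\mapsto\KL(P_\pi\|P_{\Pi_n})$ is finite and weakly lower semicontinuous on the compact set of priors on $\Theta$.
Let $\pi^*$ be a minimizer. By F5,
\[
\E_\theta\log(p_{\pi^*}/p_{\Pi_n})\geq K_n\qquad\text{for all }\theta\in\Theta .
\]
Take $\xi=(\pi^*+U)/2$, $\Pi^\circ=\Pi_n$ and $q=1/2$.
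By \eqref{eq:shift},
\[
\E_\theta\ell\geq K_n-\log2-cD/2-1\geq cD/2-2 .
\]
Use the resulting $\Pi'$ along the subsequence and $\Pi_n$ elsewhere.
By the claim, this sequence is contracting, and its $\cR_n$ is not $\mathrm{o}(\psi_n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:enlarge}]
Apply Lemma \ref{lem:partition} on $\Theta$ to $\pi=\Pi(\cdot\mid\Theta)$.
The additional room in $\Theta_t$ lets us cancel the mean displacement caused by each $w_j$. Put
\[
h_{\theta j}=\int\nabla V_j\,\dd\nu_{\theta j}\in t(\Theta-\Theta).
\]
By \eqref{eq:partition}, $\E\|h_{\theta J}\|^2\leq t^2B^2$.
Let $\pi_j$ be the law of $\theta-h_{\theta j}$ given $J=j$, which is a prior on $\Theta_t$.

Applying Lemma \ref{lem:key} on $\Theta_t$ to $(\pi_j,a_j,V_j)$ gives \eqref{eq:average} with $\Theta_t$ in place of $\Theta$.
Here $(\E\rho_J^2)^{1/2}\leq3B/2$.
Lemma \ref{lem:tilt} and the Lipschitz property of $\nabla V_j$ give
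\[
(\E b_J^2)^{1/2}\leq2tB+2t\cdot tB+2t\cdot\tfrac32B\leq6tB .
\]

We next bound $\E G_J$. Since $P_\Pi\geq\mathrm{e}^{-L}P_\pi$,
\[
\widetilde P_j\geq\mathrm{e}^{-L}(\omega_j/z_j)\,\E[\nu_{\theta j}\mid J=j].
\]
The joint convexity of $\KL$ and the inequality $\KL(\omega\|z)\geq0$ yield
\[
\E G_J\leq L+\E\,\KL(P_{\theta-h_{\theta J}}\|\nu_{\theta J}).
\]
The measure $\nu_{\theta j}$ is the tilt of $P_{\theta-h_{\theta j}}$ by the potential $V_j-\ip{h_{\theta j}}\cdot$.
By Lemma \ref{lem:tilt} and F3, the last expectation is at most
\[
\tfrac32\E\|\nabla V_J(\tilde X)-h_{\theta J}\|^2
\leq\tfrac32\E\,\mathrm{tr}\{(\nabla^2V_J(\tilde X))^2\}
\leq3t\,\E\,\mathrm{tr}\,\nabla^2V_J(\tilde X).
\]
Differentiating $\sum_jw_j=1$ twice shows that $\sum_jw_j\,\mathrm{tr}\,\nabla^2V_j=\sum_jw_j\|\nabla V_j\|^2$.
Thus $\E G_J\leq L+3t^3B^2$.

By convexity, $\Theta$ contains a translate of $\sqrt t\,\Theta$, so $r_t\leq r_1/t\leq v/t$.
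We may therefore let $B^2\downarrow2v/t$, and then $\sqrt v\leq B/2$. We conclude that
\[
\cR(\Theta_t,\hat\theta_\Pi)\leq72tv+8\sqrt{2v/t}\,\sqrt{L+6t^2v}\leq12\sqrt{vL/t}+80\sqrt t\,v .\qedhere
\]
\end{proof}

\section{Discussion and conclusions}\label{sec:disc}

On a compact convex class of polynomial entropy, a prior with a contracting posterior need not place most of its mass on the parameter space to be asymptotically admissible.
Mass $\exp\{-\mathrm{o}(n\psi_n^2)\}$ suffices, and no weaker requirement on the mass does.
The divergence $K_n$ decides exactly when this property is stable under mixing.

Three questions remain.
First, we have not determined the best exponent in Theorem \ref{thm:main}(i).
Particular priors, such as the compound prior of \citet{YK}, satisfy much smaller bounds.
Second, Theorem \ref{thm:main}(ii) characterizes asymptotic admissibility that is stable under mixing, not that of a single sequence of priors.
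Third, we do not know whether the enlargement in Theorem \ref{thm:enlarge} is needed.

\appendix
\section{Proof of Lemma \ref{lem:GGV}}\label{app:contraction}

Rescale to unit noise, put $D=n\psi^2$, and translate the true parameter to $0$.
Let $\Pi_0$ be $\Pi$ conditioned on the ball of radius $\sqrt D$ about $0$.
Then $p_\Pi\geq\mathrm{e}^{-AD}p_{\Pi_0}$, and Jensen's inequality gives $\E_0[1/p_{\Pi_0}]\leq\mathrm{e}^D$.

Let $C$ be a covering ball whose centre $y$ has norm $u\geq16\sqrt{AD}$, and let $T=\{\ip yX>u^2/2\}$.
Then $P_0(T)\leq\mathrm{e}^{-u^2/8}$, and $P_{\theta'}(T^{\mathrm c})\leq\mathrm{e}^{-9u^2/128}$ for $\theta'\in C$. Hence
\begin{align*}
\E_0\Pi(C\mid X)&\leq P_0(T)+P_0(p_{\Pi_0}<\mathrm{e}^{-u^2/32})
+\mathrm{e}^{AD+u^2/32}\sup_{\theta'\in C}P_{\theta'}(T^{\mathrm c})\\
&\leq3\mathrm{e}^{AD-u^2/64}\leq3\mathrm{e}^{-AD-u^2/128}.
\end{align*}
Since $\|\theta'\|\leq2u$ on $C$, all such balls together contribute at most $\sup_u12u^2\mathrm{e}^{-u^2/128}$ to $v$.
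The remaining balls contribute at most $(16\sqrt A+1)^2D$. As $D\geq1$, the lemma follows.\qed

\section{Gaussian sequence model with an $\mathcal L^2$-constraint parameter space}

In finite dimension, no assumption on the posterior is needed.

\begin{prop}
Let $X\sim\mathcal N(\theta,I_d)$. Let $\Theta$ be closed and convex with $0\in\Theta\subset\{\|\theta\|^2\leq d\}$.
For every prior $\Pi$ on $\mathbb R^d$, with $K=K(\Theta,\Pi)$,
\[
\cR(\Theta,\hat\theta_\Pi)\leq4\sqrt{dK}+2K .
\]
\end{prop}
\begin{proof}
Follow the proof of Lemma \ref{lem:key} with $V=0$ and $a=0$.
Under $Q$, the law of $X-\theta'$ has divergence at most $G(s)$ from $\mathcal N(0,I_d)$.
Talagrand's inequality, which is the first inequality in F2 and holds for arbitrary laws, gives $(\E\|X-\theta'\|^2)^{1/2}\leq\sqrt d+\sqrt{2G(s)}$.
Since $\E\|X\|^2\leq2d$,
\[
(\E\|\theta'\|^2)^{1/2}\leq(1+\sqrt2)\sqrt d+\sqrt{2G(s)} .
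\]
Applied to point masses $\pi$, this shows that $v<\infty$.
Using it in place of $\rho+\sqrt v$ in \eqref{eq:calib} gives the assertion.
\end{proof}

\section{Examples concerning Theorem \ref{thm:ineq}}\label{app:examples}

Take $n=1$. Let $\Pi_N$ be uniform on $\{\tau e_1,\ldots,\tau e_N\}$, and let $\tau\to\infty$.
We use the fact that $\max_{i\leq N}Z_i/\sqrt{2\log N}\to1$ in probability and in mean.

\medskip
\textit{The constant and the posterior radius.}
Let $\Theta=\{0\}$ and $2\log N=\zeta^2\tau^2$, where $0<\zeta<1$.
Then $v=\tau^2$ and $\cR=\E_0\|\hat\theta_{\Pi_N}\|^2$.
The function $F(s)=\E\log\sum_{i\leq N}\mathrm{e}^{s\tau Z_i}$ is the free energy of the random energy model \citep{Derrida}. For $s>\zeta$,
\[
s\tau\,\E\max_{i\leq N}Z_i\leq F(s)\leq(s/\zeta)F(\zeta)\leq s\zeta\tau^2 .
\]
Thus $F(s)/\tau^2\to s\zeta$, and convexity gives $F'(1)/\tau^2\to\zeta$.
Stein's identity gives $F'(1)=\tau^2-\cR$, while $K=\tau^2/2+\log N-F(1)$. Hence
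\[
K\sim(1-\zeta)^2\tau^2/2,\qquad\cR\sim(1-\zeta)\tau^2\sim\sqrt{2vK}.
\]
So \eqref{eq:global} is asymptotically an equality, for arbitrarily small values of $K/v$.
Here the maximum risk of $\hat\theta_{\Pi_N}$ equals $\cR$.
Putting it in place of $v$, with any universal constant, would give $\cR\lesssim K$. This fails as $\zeta\uparrow1$.

\medskip
\textit{Convexity.}
Fix $0<\eta<1$, and let $2\log N\sim(1-\eta)\tau^2$ and $2\log N'\sim(1+\eta)\tau^2$.
Take $\Theta=\{\tau e_1,\ldots,\tau e_N\}$ and $\Pi=\Pi_{N'}$.
Then $K\leq(\eta+\mathrm{o}(1))\tau^2$, $v\leq2\tau^2$, and $r_t\leq\tau^2$ for all $t$.

Under $\theta=\tau e_i$, the largest of $X_1,\ldots,X_N$ is $X_i$ with probability tending to one.
So some estimator has maximum risk $\mathrm{o}(\tau^2)$ on $\Theta$.
In contrast, the posterior probability of $\tau e_i$ is at most $\exp\{\tau(X_i-\max_{j\leq N'}X_j)\}$, which tends to zero in probability.
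The $i$th coordinate of $\hat\theta_\Pi$ alone then contributes $(1-\mathrm{o}(1))\tau^2$ to the risk.
Therefore $\cR(\Theta,\hat\theta_\Pi)\geq(1-\mathrm{o}(1))\tau^2$.
Taking $\eta$ and $t$ small shows that neither \eqref{eq:local} nor \eqref{eq:global} holds for all compact sets, with any universal constant.

\end{document}
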